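# Sharp Horizon-Free Bounds for Policy Souping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy souping adapts a language model to a user by mixing the logits of specialized policies. Chow et al. (2026) state a bound on the resulting loss that is linear in the logit approximation error, contains a sum over the horizon, and does not vanish with that error. We determine the exact worst case. If the mixture weights are nonnegative with sum at most one, and the logit error has oscillation $\varepsilon$, the loss at temperature $\beta$ is at most $\beta(e^\varepsilon-1-\varepsilon)$. This holds for every horizon and requires no assumption on features. The bound cannot be lowered by tuning the weights or by any decoder without lookahead. We also prove a sharp bound on the probability of every event, and we classify the signed weights that admit a horizon-free guarantee. For bounded rewards, we find the exact worst-case loss of the untuned soup and the leading constants for the best soup.

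## 1 Introduction

Fine-tuning a language model for each user is expensive. A cheaper option is to train one specialist for each of $K$ rewards and to combine their logits at inference time (Shi et al., 2024; Chow et al., 2026). The resulting *soup* is generally not optimal for the combined reward, because soft value functions are not linear in the reward. The question is how much this costs over a long response.

Theorem 1 of Chow et al. (2026) bounds the cost by three terms: a logit approximation error, a reward approximation error summed over the horizon, and a penalty for negative weights. The authors observe that the bound stays positive when the logit error is zero, and they leave its tightening open. Summing one-step errors would give a bound proportional to the horizon. For general approximate value functions, that growth is real (Rohatgi et al., 2025).

We show that soups with nonnegative weights avoid it. Their error satisfies a one-sided Bellman inequality, which limits the total loss to $\beta(e^\varepsilon-1-\varepsilon)$. This is quadratic for small errors, has no separate reward term, and is the exact worst case for every $\varepsilon$. A penalty for negative weights is necessary, but it is multiplied by the logit error and so vanishes with it. Our extremal example also shows that the earlier performance bound is false as printed for large errors.

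Section 2 fixes notation. Section 3 states the bounds and their optimality, and Section 4 treats bounded rewards. Sections 5 and 6 discuss earlier work and open questions. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 The Language MDP

A state $s$ is a string of at most $T$ tokens from a finite vocabulary. Token $a$ leads from $s$ to $sa$. Generation starts at $s_0$. Since any prefix can serve as $s_0$, our bounds hold from every state. We identify a policy with the law of its response $y=s_T$.

Fix a reference policy $\pi_{\rm ref}$ with full support and a temperature $\beta>0$. For a reward $r(s,a)$, let $R(s)$ be the reward collected along $s$, and let
$$J_r(\pi)=\mathbb E_\pi R(y)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}).$$
The optimal values satisfy $V_r=0$ at length $T$, and
$$Q_r(s,a)=r(s,a)+V_r(sa),\qquad V_r(s)=\beta\log\mathbb E_{a\sim\pi_{\rm ref}(\cdot|s)}e^{Q_r(s,a)/\beta}.$$
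Put $X_r(s)=(R(s)+V_r(s))/\beta=\log\mathbb E_{\pi_{\rm ref}}[e^{R(y)/\beta}\mid s]$. The optimal policy $\pi_r$ obeys the standard identities
$$\pi_r(a|s)=\pi_{\rm ref}(a|s)e^{X_r(sa)-X_r(s)},\qquad V_r(s_0)-J_r(\pi)=\beta\,\mathrm{KL}(\pi\|\pi_r).\tag{1}$$

### 2.2 Soups of Specialized Policies

The specialists $\pi_1,\dots,\pi_K$ are optimal for rewards $r_1,\dots,r_K$. The user's policy $\pi_\star$ is optimal for a reward $r_\star$. Subscripts $k$ and $\star$ on other symbols refer to these rewards. Chow et al. take $r_\star=r_w=\sum_kw_kr_k$ for a probability vector $w$, whereas Theorem 1 below allows any $r_\star$. An *instance* is a choice of vocabulary, horizon, reference policy and rewards.

For $\alpha\in\mathbb R^K$, set $\alpha_0=1-\sum_{k=1}^K\alpha_k$. The soup is
$$\pi_\alpha(a|s)=\frac{\pi_{\rm ref}(a|s)^{\alpha_0}\prod_{k=1}^K\pi_k(a|s)^{\alpha_k}}{Z_\alpha(s)}\ \propto\ \pi_{\rm ref}(a|s)\,e^{\sum_k\alpha_kQ_k(s,a)/\beta},$$
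where $Z_\alpha(s)$ is the normalizer. Its loss is $L(\alpha)=\mathrm{KL}(\pi_\alpha\|\pi_\star)$. By (1), its sub-optimality is $\beta L(\alpha)$.

In the notation of Chow et al., $\alpha=\beta\lambda/\beta'$. Their value $V^{\lambda^*}_{w,\beta'}$ maximizes $\mathbb E_{\pi_\alpha}R_w-(\beta/\|\alpha\|_1)\mathrm{KL}(\pi_\alpha\|\pi_{\rm ref})$ over $\|\alpha\|_1\le1$, where we read the penalty as zero at $\alpha=0$. The gap in their theorem is
$$\beta\Gamma:=V_\star(s_0)-V^{\lambda^*}_{w,\beta'}(s_0).$$
Their objective is at most $J_\star(\pi_\alpha)$, with equality when $\|\alpha\|_1=1$. Hence
$$\inf_{\alpha\in\mathbb R^K}L(\alpha)\ \le\ \Gamma\ \le\ \inf_{\|\alpha\|_1=1}L(\alpha).\tag{2}$$

## 3 Sharp Sub-optimality Bounds for Policy Souping

Define the *logit error* and its oscillation by
$$u(s)=\sum_{k=1}^K\alpha_kX_k(s)-X_\star(s)\quad(s\ne s_0),\qquad \varepsilon_\alpha=\max u-\min u.$$
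At the initial state, set $u(s_0)=\log\sum_a\pi_\star(a|s_0)e^{u(s_0a)}$. This value does not enlarge the range of $u$. In terms of Q-functions,
$$\beta u(sa)=\Big[\sum_k\alpha_kQ_k(s,a)-Q_\star(s,a)\Big]+\Big[\sum_k\alpha_kR_k(s)-R_\star(s)\Big].\tag{3}$$
The second bracket vanishes if rewards are paid on the last token. It also vanishes if $\alpha=w$ and $r_\star=r_w$. In both cases $\beta u$ is exactly the error of the mixed Q-function.

Let $\ell(s)=\log Z_\alpha(s)$ for $s\neq s_0$, and let $\ell(s_0)=0$. Then (1) gives
$$\pi_\alpha(a|s)=\pi_\star(a|s)\,e^{u(sa)-u(s)-\ell(s)}.\tag{4}$$
Our analysis depends on the sign of $\ell$. Call $\alpha$ *interpolating* if none of $\alpha_0,\dots,\alpha_K$ is negative, and *extrapolating* if exactly one of them is positive. Call it *pure* if both hold, in which case the soup is one of its $K+1$ ingredients.

**Lemma 1.** *The function $F_\alpha(z)=\prod_{k=1}^Kz_k^{\alpha_k}$ on $(0,\infty)^K$ is concave if and only if $\alpha$ is interpolating. It is convex if and only if $\alpha$ is extrapolating. In the first case $\ell\le0$, and in the second $\ell\ge0$.*

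Write
$$\varphi(x)=e^x-1-x.$$
Following Chow et al., let $\Delta_k(s)=\log\frac{\overline M+\underline M-1}{\overline M\,\underline M}$, where $\overline M$ and $\underline M>0$ are upper and lower bounds on $\pi_k(\cdot|s)/\pi_{\rm ref}(\cdot|s)$.

**Theorem 1 (Horizon-Free Bounds).** *Fix any instance and any $\alpha$, and let $\varepsilon=\varepsilon_\alpha$.*

**1. Event Bound.** *If $\alpha$ is interpolating, every set $A$ of responses satisfies*
$$\pi_\alpha(A)\le\pi_\star(A)^{\exp(-\varepsilon)}.$$

**2. Divergence and Performance Bounds.** *If $\alpha$ is interpolating, then*
$$\mathrm{KL}(\pi_\star\|\pi_\alpha)\le\varphi(-\varepsilon),\qquad \mathrm{KL}(\pi_\alpha\|\pi_\star)\le\varphi(\varepsilon).$$
*Each divergence is also at most $2\,\mathbb E[\cosh\omega-1]$, where $\omega=\max_tu(s_t)-\min_tu(s_t)$ and the response is drawn from the first argument of that divergence.*

**3. Negative Weights.** *If $\alpha$ is extrapolating, Parts 1 and 2 hold with $\pi_\alpha$ and $\pi_\star$ exchanged. If $\alpha$ has arbitrary signs and $\|\alpha\|_1\le1$, let $\Lambda=\sum_{t<T}\sum_k\max\{0,-\alpha_k\}\Delta_k(s_t)$. Then*
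$$L(\alpha)\le\varphi(\varepsilon)+(e^\varepsilon-1)\,\mathbb E_{\pi_\alpha}\Lambda,\qquad \mathrm{KL}(\pi_\star\|\pi_\alpha)\le\varphi(-\varepsilon)+(1-e^{-\varepsilon})\,\mathbb E_{\pi_\star}\Lambda.$$

*In particular, if $r_\star=r_w$ and $\varepsilon_*$ is the least value of $\varepsilon_\alpha$ over probability vectors $\alpha$, then*
$$V_\star(s_0)-V^{\lambda^*}_{w,\beta'}(s_0)\ \le\ \beta\,(e^{\varepsilon_*}-1-\varepsilon_*).\tag{5}$$

To compare with Chow et al., suppose that the Q-functions are linear in features $\psi$, with coefficients $\nu_k$ and $\nu_\star$, and that the second bracket of (3) vanishes. Then
$$\beta\varepsilon\le2\max\|\psi\|_2\,\Big\|\nu_\star-\sum_k\alpha_k\nu_k\Big\|_2.$$
Since $\varphi(\pm\varepsilon)\sim\varepsilon^2/2$ as $\varepsilon\to0$, Part 2 is quadratic in their logit approximation error. It also controls the divergence of the whole response, whereas their KL bound concerns one token. Our $\varepsilon$ is a uniform error, but the bound in terms of $\omega$ weights errors by how often they are met.

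Part 1 says that the soup is no easier to distinguish from the user's policy than an exponential variable of rate $1$ is from one of rate $e^\varepsilon$. For example, a harmful event of probability $q$ under $\pi_\star$ has probability at most $q^{\exp(-\varepsilon)}$ under the soup, at any response length. The theorem also covers imperfectly trained specialists. Any full-support $\pi_k$ is optimal for the reward $\beta\log(\pi_k/\pi_{\rm ref})$, so its training error simply enters $\varepsilon$.

We next show that the bounds in terms of $\varepsilon$ are exact, even against nonlinear mixing. A *local decoder* is any rule that draws the next token using only the following information:

- the parameters $w,\beta,T$ and the tokens generated so far;
- the vectors $\pi_{\rm ref}(\cdot|s)$, $r_k(s,\cdot)$ and $Q_k(s,\cdot)$ at the visited states, including the current one.

**Theorem 2 (Optimality).** *Fix $\varepsilon>0$.*

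**1. Minimax Optimality.** *Let $w$ have at least two positive entries, and take suprema over instances with $r_\star=r_w$ and $\varepsilon_w\le\varepsilon$. Then*
$$\sup\ \inf_{\alpha\in\mathbb R^K}L(\alpha)=\sup\Gamma=\varphi(\varepsilon).$$
*Every local decoder $\pi$ has $\sup\mathrm{KL}(\pi\|\pi_\star)\ge\varphi(\varepsilon)$ and $\sup\mathrm{KL}(\pi_\star\|\pi)\ge\varphi(-\varepsilon)$. The event bound is attained in the limit at every value of $\pi_\star(A)$ in $(0,1)$.*

**2. Classification of Weights.** *Let $\alpha$ be fixed and not pure. The supremum of $L(\alpha)$ over instances with $\varepsilon_\alpha\le\varepsilon$ is $\varphi(\varepsilon)$ if $\alpha$ is interpolating, $\varphi(-\varepsilon)$ if it is extrapolating, and infinite otherwise. In the last case, the supremum at horizon $T$ lies between*
$$\lfloor T/2\rfloor\log\cosh(\varepsilon/2)\qquad\text{and}\qquad T\varepsilon^2/8.$$

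The last case includes every $\alpha$ with $\|\alpha\|_1\le1$ that has both a positive and a negative entry. So the term involving $\Lambda$ cannot be removed from Theorem 1.

**Remark 1 (The Earlier Performance Bound).** Theorem 2 forces exponential growth in $\varepsilon$, while the logit term of Chow et al. grows linearly. Appendix A.4 gives an instance satisfying their assumptions on which their bound is at most $2.1$ and the true gap exceeds $4.3$. Our proofs use neither their theorem nor their representation lemma.

**Remark 2 (Random Transitions).** For interpolating $\alpha$ and $r_\star=\sum_k\alpha_kr_k$, the bounds $\varphi(\pm\varepsilon)$ also hold in finite-horizon MDPs with random transitions. There $\varepsilon$ is the oscillation of $(\sum_k\alpha_kV_k-V_\star)/\beta$. The proof is in Appendix A.2.

## 4 Bounded Rewards and the Choice of Weights

The natural weights are $\alpha=w$. They also minimize the population Bradley–Terry loss in the online phase of Chow et al., when labels follow the Bradley–Terry model of $r_w$. We now compare this choice with the best one, assuming only bounded rewards.

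Define
$$g_\alpha(\mu)=\sum_k\alpha_k\log\mathbb E_\mu e^{\xi_k}-\log\mathbb E_\mu e^{\alpha\cdot\xi},\qquad G=\sup_\mu g_w(\mu),$$
where $\mu$ ranges over finitely supported laws of a vector $\xi\in[0,\rho]^K$. Let $\gamma=\max_Sw(S)(1-w(S))$, where $w(S)=\sum_{k\in S}w_k$ and $S\subseteq\{1,\dots,K\}$.

**Theorem 3 (Bounded Rewards).** *Fix $w$ with at least two positive entries. Take suprema over instances with $r_\star=r_w$ and $0\le R_k(y)\le\beta\rho$ for every $k$ and every response $y$.*

**1. The Untuned Soup.** *For every $\rho>0$, $\ \sup L(w)=\varphi(G)$. Moreover,*
$$G=\tfrac12\gamma\rho^2+O(\rho^3)\ \text{ as }\rho\to0,\qquad 0\le(1-\|w\|_2^2)\rho-G\le\log K.$$
*For $w=(\frac12,\frac12)$, we have $G=\log\cosh(\rho/2)$.*

**2. The Best Soup.** *Both $\sup\Gamma$ and $\sup\inf_{\alpha\in\mathbb R^K}L(\alpha)$ are*
$$(1+o(1))\,\frac{\gamma^2\rho^4}{8}\ \text{ as }\rho\to0,\qquad (1-\|w\|_2^2)\rho-O(\log\rho)\ \text{ as }\rho\to\infty.$$

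Under strong regularization, tuning the weights does not improve even the leading constant of the worst case. Under weak regularization, it reduces the worst case from exponential to linear in $\rho$. For two equal weights and $\rho=1$, the untuned soup loses less than $0.008\beta$ at any horizon. At $\rho=10$ it can lose more than $68\beta$, although the reference policy never loses more than $10\beta$.

## 5 Related Work

**Composition of Soft Value Functions.** Haarnoja et al. (2018) bound the error of averaged soft Q-functions, and bound the policy's loss by accumulating that error along the trajectory. Hunt et al. (2019) give an exact recursion for the error, which is our $\beta u$ when $\alpha=w$. Adamczyk et al. (2023) treat more general compositions. Our setting and the quantity $\Delta_k$ come from Chow et al. (2026).

**Decoding-Time Alignment.** Shi et al. (2024) and Hamidieh et al. (2026) use the fact that the sequence-level product of specialists is optimal, and approximate it token by token. Gareev et al. (2024) show that local and global normalization of truncated decoders can differ by $\Omega(T)$ in KL divergence. The closest analysis of soups is by Kurennoy et al. (2026). They use the bound $Z_w\le1$ and express the likelihood ratio through the normalizers. They also prove that the loss is $C\delta^4+O(\delta^5)$ for specialists that are $\delta$-perturbations of one policy on a fixed tree, with $C$ depending on the instance. The fourth power in Theorem 3 therefore has a precedent. Its uniformity in the horizon and its optimal constant are our additions.

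**Error Amplification.** Rohatgi et al. (2025) show that a value error $\varepsilon$ can cause total variation error of order $\min\{\varepsilon\sqrt T,1\}$. They also show that exact Bellman consistency, which is $\ell\equiv0$ in our notation, prevents amplification. Zhu and Lu (2026) study guided sampling with Bellman errors of order $1/T$. Our proof needs only that the Bellman errors have one sign.

**Sharp Martingale Inequalities.** We use the Bellman function method of Burkholder (1984), surveyed by Osękowski (2012). For interpolating weights, (4) writes the likelihood ratio as an increasing predictable process times a factor in $[1,e^\varepsilon]$. This is a martingale form of the Muckenhoupt $A_1$ condition. Our event bound is the analogue of the sharp theory of $A_1$ weights on the line (Bojarski et al., 1992), whose extremal weight is $t^{1/c-1}$ for $A_1$ constant $c$. We prove the version we need directly.

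## 6 Conclusion

The worst-case loss of a nonnegative soup is exactly $\beta(e^\varepsilon-1-\varepsilon)$, and no local decoder does better. A horizon-free guarantee in terms of the logit error exists precisely for interpolating and extrapolating weights.

Our exact lower bounds let the horizon and the vocabulary grow. We have not determined the worst case when both are fixed, nor the loss of the best soup at intermediate values of $\rho$. The results concern the mixing of logits and do not cover the merging of internal parameters.

## References

- J. Adamczyk, V. Makarenko, A. Arriojas, S. Tiomkin, R. V. Kulkarni (2023). Bounding the optimal value function in compositional reinforcement learning. arXiv:2303.02557.
- B. Bojarski, C. Sbordone, I. Wik (1992). The Muckenhoupt class $A_1(\mathbb R)$. *Studia Mathematica* 101, 155–163.
- D. L. Burkholder (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12, 647–702.
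- Y. Chow, G. Tennenholtz, T. Yun, J. Harrison, A. Gretton, A. Barreto, B. Dai (2026). Spectral souping: A unified framework for online preference alignment. arXiv:2605.20408.
- D. Gareev, T. Hofmann, E. Krishnasamy, T. Pimentel (2024). Local and global decoding in text generation. arXiv:2410.10810.
- T. Haarnoja, V. Pong, A. Zhou, M. Dalal, P. Abbeel, S. Levine (2018). Composable deep reinforcement learning for robotic manipulation. *ICRA*.
- K. Hamidieh, G. Daras, A. Torralba (2026). PoEM: Predicting RL outcomes from existing policies. arXiv:2609.30226.
- J. J. Hunt, A. Barreto, T. P. Lillicrap, N. Heess (2019). Composing entropic policies using divergence correction. *ICML*. arXiv:1812.02216.
- A. Kurennoy, R. Yarullin, F. Reid (2026). Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480.
- A. Osękowski (2012). *Sharp Martingale and Semimartingale Inequalities*. Springer Basel.
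- D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, D. J. Foster (2025). Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.
- R. Shi, Y. Chen, Y. Hu, A. Liu, H. Hajishirzi, N. A. Smith, S. S. Du (2024). Decoding-time language model alignment with multiple objectives. arXiv:2406.18853.
- Y. Zhu, Y. Lu (2026). On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381.

## A Derivations for Section 3

### A.1 Proof of Lemma 1

The second derivative of $F_\alpha$ at $z$ in the direction $(z_kx_k)_{k=1}^K$ is $F_\alpha(z)H(x)$, where $x_0=0$ and
$$H(x)=\Big(\sum_{k=0}^K\alpha_kx_k\Big)^2-\sum_{k=0}^K\alpha_kx_k^2.$$
Since $\sum_{k=0}^K\alpha_k=1$, adding a constant to all of $x_0,\dots,x_K$ leaves $H$ unchanged. We may therefore drop the condition $x_0=0$. Four cases give the two equivalences.

- If no weight is negative, then $-H$ is a variance, so $H\le0$.
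- If $\alpha_k<0$, the $k$-th unit vector gives $H=\alpha_k^2-\alpha_k>0$.
- If $\alpha_j$ is the only positive weight, shifting so that $x_j=0$ shows that $H\ge0$.
- If $\alpha_j,\alpha_k>0$ with $j\ne k$, take $x_j=\alpha_k$, $x_k=-\alpha_j$ and all other entries zero. Then $H<0$.

Finally, $Z_\alpha(s)=\mathbb EF_\alpha(z)$, where $z_k=\pi_k(a|s)/\pi_{\rm ref}(a|s)$ and $a\sim\pi_{\rm ref}(\cdot|s)$. Each $z_k$ has mean one, so Jensen's inequality gives the sign of $\ell$. ∎

### A.2 Proof of Theorem 1

**Part 1.** If $\varepsilon=0$, the two policies coincide by (4). Otherwise put $c=e^\varepsilon$ and $h(s)=e^{u(s)-\min u}\in[1,c]$. By (4) and $\ell\le0$,
$$m(s):=\sum_a\pi_\star(a|s)h(sa)=h(s)e^{\ell(s)}\in[1,h(s)],\qquad\pi_\alpha(a|s)=\pi_\star(a|s)\frac{h(sa)}{m(s)}.$$
On $[0,1]\times[1,c]$, define
$$B(q,h)=\inf_{x\ge1}\big[xq+(h-1)x^{-1/(c-1)}\big].$$
This is an infimum of affine functions, so it is concave. With $\theta=(h-1)/(c-1)$, minimizing over $x$ gives
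$$B(q,h)=\begin{cases}q+h-1,&q\ge\theta,\\ c\,\theta^{1-1/c}q^{1/c},&q\le\theta.\end{cases}$$

The ratio $B(q,h)/h$ is continuous and nondecreasing in $h$. Indeed, in the first region it equals $1-(1-q)/h$. In the second it is a nonnegative multiple of $(h-1)^{1-1/c}/h$, whose logarithmic derivative is $(1-h/c)/(h(h-1))\ge0$.

We claim that every state satisfies
$$h(s)\,\pi_\alpha(A|s)\le B\big(\pi_\star(A|s),h(s)\big).$$
At length $T$ this follows from $B(1,h)=h$ and $B(0,h)=0$. Suppose it holds at all successors of $s$, and let $q=\pi_\star(A|s)$. By concavity and then monotonicity,
$$\pi_\alpha(A|s)=\frac1{m(s)}\sum_a\pi_\star(a|s)h(sa)\pi_\alpha(A|sa)\le\frac{B(q,m(s))}{m(s)}\le\frac{B(q,h(s))}{h(s)}.$$
This proves the claim by backward induction. At $s_0$, monotonicity bounds the right side by $B(q,c)/c=q^{1/c}$, which is Part 1.

**An inequality for all weights.** We treat both divergences together:

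- for $\mathrm{KL}(\pi_\alpha\|\pi_\star)$, let $\Pi=\pi_\alpha$ and $f(x)=\varphi(x)$;
- for $\mathrm{KL}(\pi_\star\|\pi_\alpha)$, let $\Pi=\pi_\star$ and $f(x)=\varphi(-x)$.

In both cases $f$ is convex and nonnegative, with $f(0)=f'(0)=0$. Write $u_t=u(s_t)$ and $\ell_t=\ell(s_t)$. Fix $b\ge u_0$, and let $M_t=\max\{b,u_1,\dots,u_t\}$, so that $M_0=b$.

By (4),
$$\mathbb E_{\pi_\alpha}[e^{-u_{t+1}}|s_t]=e^{-u_t-\ell_t},\qquad \mathbb E_{\pi_\star}[e^{u_{t+1}}|s_t]=e^{u_t+\ell_t}.$$
So in either case the exponential terms cancel in
$$d_t:=\mathbb E_\Pi[f(M_t-u_{t+1})|s_t]-f(M_t-u_t-\ell_t).$$
What remains is $\mathbb E_{\pi_\alpha}[u_{t+1}-u_t-\ell_t|s_t]$ in the first case and $\mathbb E_{\pi_\star}[u_t+\ell_t-u_{t+1}|s_t]$ in the second. By (4), $d_t$ is therefore the next-token divergence at $s_t$. By the chain rule, the full divergence is $\mathbb E_\Pi\sum_td_t$.

We now use three facts:
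$$f(M_t-u_t-\ell_t)\ge f(M_t-u_t)-f'(M_t-u_t)\ell_t,$$
$$f(M_t-u_{t+1})=f(M_{t+1}-u_{t+1})+f(M_t-M_{t+1}),$$
$$\sum_{t<T}f(M_t-M_{t+1})\le f(b-M_T).$$
The first is convexity. The second holds because $M_{t+1}$ equals $M_t$ or $u_{t+1}$. The third holds because $x\mapsto f(-x)$ is convex and vanishes at zero, hence is superadditive on $[0,\infty)$. Summing over $t$ and dropping the term $-f(b-u_0)\le0$ gives
$$\mathrm{KL}\le\mathbb E_\Pi\Big[f(M_T-u_T)+f(b-M_T)+\sum_{t<T}f'(M_t-u_t)\,\ell_t\Big].\tag{6}$$

Take $b=\max u$. Then $M_t=b$ and $0\le M_t-u_t\le\varepsilon$, so
$$\mathrm{KL}\le f(\varepsilon)+f'(\varepsilon)\,\mathbb E_\Pi\sum_{t<T}\max\{0,\ell_t\}.\tag{7}$$

**Part 2.** Since $\ell\le0$, (7) gives the bounds $\varphi(\pm\varepsilon)$. Together with (2), this also proves (5).

For the bound in terms of $\omega$, take $b=u_0$ in (6). The sum over $t$ is nonpositive. Also $M_T-u_T\in[0,\omega]$ and $b-M_T\in[-\omega,0]$. The first two terms therefore add up to at most $\varphi(\omega)+\varphi(-\omega)=2(\cosh\omega-1)$.

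**Part 3.** The proofs of Parts 1 and 2 used only (4) and $\ell\le0$. Equation (4) is preserved when we exchange the two policies and replace $(u,\ell)$ by $(-u,-\ell)$. By Lemma 1, this settles the extrapolating case.

Now let $\|\alpha\|_1\le1$, with $z_k$ as in A.1. Hölder's inequality gives
$$Z_\alpha(s)\le\prod_k\big(\mathbb E z_k^{\operatorname{sgn}\alpha_k}\big)^{|\alpha_k|}=\prod_{k:\alpha_k<0}\big(\mathbb E z_k^{-1}\big)^{|\alpha_k|}.$$
On $[\underline M,\overline M]$ we have $1/z\le(\overline M+\underline M-z)/(\overline M\underline M)$. Hence $\mathbb Ez_k^{-1}\le e^{\Delta_k(s)}$, an estimate also used by Chow et al. Since $\Delta_k\ge0$, it follows that $\sum_t\max\{0,\ell_t\}\le\Lambda$. Now apply (7). ∎

**Proof of Remark 2.** Let $u=(\sum_k\alpha_kV_k-V_\star)/\beta$ and $\ell=\log Z_\alpha\le0$ at all states. Then (4) holds with $u(sa)$ replaced by $\bar u(s,a)=\mathbb E[u(s')|s,a]$, where $s'$ is the next state. With $b=\max u$, the computation of $d_t$ and Jensen's inequality give
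$$d_t=\mathbb E_\Pi[f(b-\bar u(s_t,a_t))|s_t]-f(b-u_t-\ell_t)\le\mathbb E_\Pi[f(b-u_{t+1})|s_t]-f(b-u_t).$$
The expected sum telescopes to at most $f(\varepsilon)$. Finally, the sub-optimality is still $\beta\,\mathbb E_{\pi_\alpha}\sum_td_t$, as one sees by summing $\beta\log(\pi_\star/\pi_{\rm ref})=Q_\star-V_\star$ along the trajectory and taking expectations. ∎

### A.3 Proof of Theorem 2

We use four standard properties of KL divergence: the chain rule, data processing, joint convexity, and joint lower semicontinuity under weak convergence. For exponential laws of rates $a$ and $b$,
$$\mathrm{KL}(\mathrm{Exp}(a)\|\mathrm{Exp}(b))=\varphi(\log(b/a)).\tag{8}$$

**Lemma 2.** *Suppose that $F_\alpha$ is not convex and $0<p<1$, or that $F_\alpha$ is not concave and $p>1$. Then some finitely supported $\xi\in\mathbb R^K$ has $\mathbb Ee^{\xi_k}=1$ for all $k$ and $\mathbb Ee^{\alpha\cdot\xi}=p$.*

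*Proof.* Since $F_\alpha$ is continuous, it violates midpoint convexity in the first case and midpoint concavity in the second. Since it is multiplicative, we may rescale coordinates so that the violating points are $\mathbf 1\pm v$.

The average of $F_\alpha(\mathbf 1+tv)$ and $F_\alpha(\mathbf 1-tv)$ is continuous in $t$. It equals $1$ at $t=0$, and at $t=1$ it lies strictly on the same side of $1$ as $p$. For large $n$, it therefore equals $p^{1/n}$ at some $t\in(0,1)$. Let $\xi$ be the sum of $n$ independent copies of $\log(\mathbf 1\pm tv)$, with a uniform sign and the logarithm taken coordinatewise. ∎

**The hidden-key instance.** Let $\alpha$ be not pure. Put $c=e^\varepsilon$ if $\alpha$ is interpolating, and $c=e^{-\varepsilon}$ if it is extrapolating. For $N\ge2$, let $\mu$ be the law given by Lemma 2 with $p=N/(N+c-1)$.

Tokens are pairs $(i,\xi)$. The reference policy draws $i$ uniformly from $\{1,\dots,N\}$ and $\xi$ from $\mu$, independently of each other and of the past. Let $T=N^2$, and fix a key $\zeta\in\{1,\dots,N\}^T$. Let $\tau$ be the first $t\in\{1,\dots,T\}$ with $i_t=\zeta_t$, or $T$ if there is none.

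The $t$-th token $(i,\xi)$ pays $r_k=\beta\xi_k$ if $t\le\tau$, and pays nothing otherwise. Whether $t\le\tau$ is determined by the earlier tokens. Set $r_\star=\sum_k\alpha_kr_k$.

*Logit error.* Since $\mathbb Ee^{\xi_k}=1$, backward induction gives $V_k\equiv0$ and $Q_k=r_k$. Hence $u=-V_\star/\beta$ away from $s_0$.

After the key has been matched, $V_\star=0$. Before that, with $n$ tokens remaining, $v_n=e^{V_\star/\beta}$ satisfies $v_0=1$ and $v_n=p\,[1/N+(1-1/N)v_{n-1}]$. The solution is
$$v_n=\vartheta^n+\frac{1-\vartheta^n}{c},\qquad\vartheta=\frac{N-1}{N+c-1}\in(0,1).$$
This lies between $1$ and $1/c$, so $\varepsilon_\alpha\le\varepsilon$.

*The law of $\tau$ under $\pi_\star$.* This is the reference law reweighted by $p^\tau$. It does not depend on the key, and
$$\pi_\star(\tau\le t)=\frac{1-\vartheta^t}{c\,v_T}\qquad(t<T).$$
As $N\to\infty$, we have $\vartheta^N\to e^{-c}$ and $cv_T\to1$. So $\tau/N$ converges in law to $\mathrm{Exp}(c)$.

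*The law of $\tau$ under soups and local decoders.* No $Q_k(s,(i,\xi))$ depends on $i$. Thus every soup, whatever its weights, draws each $i_t$ uniformly. Its $\tau$ is a geometric variable of mean $N$ truncated at $T$, and $\tau/N$ converges in law to $\mathrm{Exp}(1)$.

For a local decoder, draw the key uniformly at random. If there is no match before step $t$, the decoder's tokens and observations so far carry no information about $\zeta_t$. It therefore matches at step $t$ with probability exactly $1/N$. Averaged over the key, its $\tau$ has the same truncated geometric law.

*Conclusion.* Apply data processing to $\tau/N$, then lower semicontinuity and (8). For every key, uniformly over all soups $\pi$,
$$\liminf_{N\to\infty}\mathrm{KL}(\pi\|\pi_\star)\ge\varphi(\log c),\qquad\liminf_{N\to\infty}\mathrm{KL}(\pi_\star\|\pi)\ge\varphi(-\log c).$$
For a local decoder, joint convexity gives the same bounds for the average over keys, and hence for the worst key. For $x>0$, the event $\{\tau>xN\}$ has limiting probability $e^{-x}$ under every soup and $e^{-cx}$ under $\pi_\star$.

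Taking $\alpha=w$ and using (2) and (5) proves Part 1. Together with Theorem 1, the same instances prove the first two cases of Part 2.

**The remaining weights.** Now $F_\alpha$ is neither concave nor convex. Put $\eta=\tanh(\varepsilon/2)$. Lemma 2 gives laws $\mu_\pm$ with $p=1\pm\eta$. Tokens are triples $(j,\xi^+,\xi^-)$. The reference policy draws a uniform sign $j$ and vectors $\xi^\pm\sim\mu_\pm$, all independently.

Group the tokens into consecutive pairs. If the first token of a pair has sign $j$, the second token pays $r_k=\beta\xi^j_k$. No other token pays. Set $r_\star=\sum_k\alpha_kr_k$.

Then $V_k\equiv0$. Also $V_\star=0$ between pairs, and $V_\star=\beta\log(1+j\eta)$ within a pair. Hence $\varepsilon_\alpha\le\log\frac{1+\eta}{1-\eta}=\varepsilon$.

At the first token of each pair, the soup draws $j$ uniformly, whereas $\pi_\star$ draws it with probability $(1+j\eta)/2$. Each of the $\lfloor T/2\rfloor$ pairs therefore contributes at least $-\frac12\log(1-\eta^2)=\log\cosh(\varepsilon/2)$ to $L(\alpha)$.

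For the upper bound, (4) shows that on any instance the next-token divergence is $\log\mathbb E e^{-u(sa)}+\mathbb E u(sa)$, with $a\sim\pi_\alpha(\cdot|s)$. Hoeffding's lemma bounds this by $\varepsilon^2/8$. ∎

### A.4 The Counterexample of Remark 1

Take the hidden-key instance with $\alpha=w=(\frac12,\frac12)$, $\beta=\beta'=1$ and $\varepsilon=2$. For large $N$ we have $\Gamma>4.3$, because $\varphi(2)=e^2-3>4.38$.

The weights $\lambda^*=w$ solve the optimization problem of Chow et al. Indeed, by the Gibbs variational principle, each step $t\le\tau$ contributes at most $\log p$ to $J_\star$, and each later step contributes at most $0$. The soup $\pi_w$ attains both values, and $\tau$ has the same law under every soup. At $\lambda^*=w$, their reward term and their negative-weight penalty vanish. Their bound reduces to
$$\mathbb E_{\pi_{\rm ref}}\|\psi\|_2\cdot\Big\|\nu_\star-\sum_kw_k\nu_k\Big\|_2.$$

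The function $u$ is nonzero and takes values in $[0,2]$. Extend it to a basis $\psi=(u,\psi_2,\dots)$ of all real functions on states. Scale the other basis elements so that $\|\psi\|_2\le2.1$ everywhere. All rewards, Q-functions and reference logits are then linear in $\psi$. The reference policy ignores the history, so their decodability assumption holds.

By (3), $\sum_kw_k\nu_k-\nu_\star$ is the first unit vector. Their bound is therefore at most $2.1$. Adding a constant to all rewards makes them nonnegative and changes neither side of the inequality.

One step of their proof that fails here is the lower bound on the term they call $A(s)$. That step replaces expectations under $K$ different specialists by an expectation under a single policy.

## B Derivations for Section 4

### B.1 Proof of Theorem 3, Part 1

**Upper bound.** For $\alpha=w$ and $s\ne s_0$, we have $u(s)=g_w(\mu_s)$, where $\mu_s$ is the law of $(R_k(y)/\beta)_k$ under $\pi_{\rm ref}$ given $s$. Hölder's inequality gives $g_w\ge0$. So $\varepsilon_w\le G$, and Theorem 1 gives $L(w)\le\varphi(G)$.

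**Lower bound.** Fix a finitely supported $\mu$ on $[0,\rho]^K$, and write $\mu_\alpha(\xi)\propto\mu(\xi)e^{\alpha\cdot\xi}$. Use tokens $(i,\xi)$, where the reference policy draws $i$ uniformly from $\{1,\dots,N\}$ and $\xi\sim\mu$ independently. Let $T=N^2$. Let $\tau$ be the first time that $i_t=1$, or $T$ if there is none. Only token number $\tau$ pays, and it pays $r_k=\beta\xi_k$.

At every state before that token, $X_k=\log\mathbb E_\mu e^{\xi_k}$. The two policies therefore behave as follows.

- Under $\pi_\star$, the time $\tau$ has its reference law. The paid vector is independent of $\tau$ and has law $\mu_w$.
- Under $\pi_\alpha$, the stopping probability at each step before $T$ is $e^{-g_\alpha(\mu)}/(N-1+e^{-g_\alpha(\mu)})$. The paid vector has law $\mu_\alpha$.

Write $L_N$ for the loss on this instance. If $\alpha_N\to\alpha$, then $\tau/N$ converges in law to $\mathrm{Exp}(e^{-g_\alpha(\mu)})$ under $\pi_{\alpha_N}$, and to $\mathrm{Exp}(1)$ under $\pi_\star$. Data processing, lower semicontinuity and (8) give
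$$L_N(\alpha)\ge\mathrm{KL}(\mu_\alpha\|\mu_w),\qquad\liminf_{N\to\infty}L_N(\alpha_N)\ge\varphi(g_\alpha(\mu)).\tag{9}$$
Taking $\alpha_N=w$ and then the supremum over $\mu$ proves $\sup L(w)=\varphi(G)$.

**The value of $G$ for small $\rho$.** Expanding the logarithmic moment generating functions gives
$$g_\alpha(\mu)=\tfrac12\Big[\sum_k\alpha_k\operatorname{Var}\xi_k-\operatorname{Var}(\alpha\cdot\xi)\Big]+O(\rho^3),\tag{10}$$
uniformly over $\mu$ and over $\alpha$ in a bounded set. For $\alpha=w$, the bracket equals
$$\sum_{j<k}w_jw_k\operatorname{Var}(\xi_j-\xi_k)\le\mathbb E\sum_{j<k}w_jw_k(\xi_j-\xi_k)^2\le\gamma\rho^2.\tag{11}$$
The last step holds because a convex function on the cube is largest at a vertex. Equality holds for the uniform law on $\{\rho\mathbf 1_S,\rho\mathbf 1_{S^c}\}$, where $S$ attains $\gamma$. Thus $G=\gamma\rho^2/2+O(\rho^3)$.

**The value of $G$ for all $\rho$.** The inequality $\xi_k\le w\cdot\xi+(1-w_k)\rho$ gives $G\le(1-\|w\|_2^2)\rho$.

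Conversely, let $e_k$ be the $k$-th unit vector, and take $\mu(\rho e_k)=e^{-w_k\rho}/C$ with normalizer $C$. Then $\mathbb Ee^{\xi_k}\ge e^{(1-w_k)\rho}/C$ and $\mathbb Ee^{w\cdot\xi}=K/C$. Hence
$$g_w(\mu)\ge(1-\|w\|_2^2)\rho-\log K.\tag{12}$$

For $w=(\frac12,\frac12)$, we use the classical reverse Cauchy–Schwarz argument:
$$\sqrt{\mathbb Ee^{\xi_1}\,\mathbb Ee^{\xi_2}}\le\tfrac12\mathbb E\big[e^{\xi_1}+e^{\xi_2}\big]\le\cosh(\rho/2)\,\mathbb Ee^{w\cdot\xi}.$$
Equality holds for the uniform law on $\{\rho e_1,\rho e_2\}$. ∎

### B.2 Proof of Theorem 3, Part 2

By (2), it suffices to bound $\Gamma$ from above on all instances, and to bound $\inf_\alpha L(\alpha)$ from below on some.

**Small $\rho$.** Part 1 gives $\Gamma\le L(w)\le\varphi(G)=\gamma^2\rho^4/8+O(\rho^5)$.

For the lower bound, fix $\eta\in(0,1)$ and use the instance of B.1 with
$$\mu=(1-\eta)\,\mathrm{Unif}\{\rho\mathbf 1_S,\rho\mathbf 1_{S^c}\}+\eta\,\mathrm{Unif}\{0,\rho e_1,\dots,\rho e_K\}.$$
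Implied constants below may depend on $\eta$ and $K$. Let $\mathcal C=\{\alpha:\mathrm{KL}(\mu_\alpha\|\mu_w)\le\rho^4\}$.

For $\alpha\in\mathcal C$, Pinsker's inequality shows that $\mu_\alpha$ and $\mu_w$ differ by at most $\rho^2$ on each atom. The law $\mu_w$ gives mass at least $\eta e^{-\rho}/(K+1)$ to $0$ and to each $\rho e_k$. Therefore
$$e^{\rho(\alpha_k-w_k)}=\frac{\mu_\alpha(\rho e_k)\,\mu_w(0)}{\mu_w(\rho e_k)\,\mu_\alpha(0)}=1+O(\rho^2).$$
So for small $\rho$, the set $\mathcal C$ is compact and its elements satisfy $\alpha=w+O(\rho)$.

Variance is concave in the law. Hence (10) and the equality case of (11) give
$$g_\alpha(\mu)\ge\tfrac12(1-\eta)\gamma\rho^2-O(\rho^3)\qquad(\alpha\in\mathcal C).$$
Outside $\mathcal C$, apply the first inequality of (9). Inside $\mathcal C$, apply the second along convergent subsequences. This yields
$$\liminf_{N\to\infty}\ \inf_\alpha L_N(\alpha)\ge\min\Big\{\rho^4,\ \min_{\alpha\in\mathcal C}\varphi(g_\alpha(\mu))\Big\}\ge\frac{(1-\eta)^2\gamma^2\rho^4}{8}-O(\rho^5).$$
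Divide by $\rho^4$, let $\rho\to0$, and then let $\eta\to0$.

**Large $\rho$.** By (1),
$$L(e_k)=\mathbb E_{\pi_k}[R_k-R_w]/\beta-X_k(s_0)+X_\star(s_0)\le(1-w_k)\rho-X_k(s_0)+X_\star(s_0).$$
Hölder's inequality gives $\sum_kw_kX_k(s_0)\ge X_\star(s_0)$. Therefore
$$\Gamma\le\sum_kw_kL(e_k)\le(1-\|w\|_2^2)\rho.$$

For the lower bound, take $\mu$ as in (12). Put $g=g_w(\mu)$, $N=\lceil g\rceil$ and $x_k=\log\mathbb E_\mu e^{\xi_k}\in[0,\rho]$. Use the tokens and reference policy of B.1, with $T=2$. The first token pays nothing. The second pays $r_k=\beta x_k$ if the first had $i=1$, and $r_k=\beta\xi_k$ otherwise.

After any first token, $X_k=x_k$. So every soup draws the first index $i$ uniformly. The policy $\pi_\star$ gives $i=1$ a weight $e^g$ times that of each other index. Hence every $\alpha\in\mathbb R^K$ satisfies
$$L(\alpha)\ge\log\frac{e^g+N-1}{N}-\frac gN\ge g-\log(g+1)-1.$$
By (12) and $g\le\rho$, this is at least $(1-\|w\|_2^2)\rho-O(\log\rho)$. ∎
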